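\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Osys}{\mathcal{O}}
\newcommand{\STML}{\texttt{STML}}
\newcommand{\DTML}{\texttt{DTML}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\res}{{\upharpoonright}}
\DeclareMathOperator{\cf}{cf}
\DeclareMathOperator{\ot}{ot}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Small Submodels in Transfinite Modal Logic:\\ Large Cardinals from a Single Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every satisfiable formula of Wang's transfinite modal logic has a model smaller than $\aleph_\omega$. We determine how far this ``finite'' model property extends to submodels of a given model. Call a model regular if the number of two-step paths from each world is finite or a regular cardinal. For regular trees, $\aleph_\omega$ is exactly the right bound. For regular models in general, one formula of degree two already needs the same bound as elementary submodels for the whole logic. The least such bound, if there is one, is a weakly Mahlo cardinal. If regularity is not required, any bound for this formula is at least the first weakly inaccessible cardinal. By results of Magidor and V\"a\"an\"anen, the first weakly Mahlo and the first weakly inaccessible are possible values of the respective least bounds, provided a supercompact cardinal is consistent. No bound exists if $V=L$, and the existence of a bound implies determinacy in $L(\mathbb R)$.
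\end{abstract}

\section{Introduction}

The downward L\"owenheim--Skolem theorem has two forms. The weaker says that a satisfiable formula has some small model. The stronger says that a small model can be found inside any given one. The difference matters when a model represents a body of evidence: the first form lets a reasoner replace the evidence, whereas the second only lets her discard part of it. For ordinary modal logic both forms hold with countable models, by translation into first-order logic.

Wang~\cite{Wang} introduced transfinite modal logic as a semi-quantitative account of Bayesian reasoning. Its modality $\Box$ ignores a set of successors of smaller cardinality, and a second modality $\Box^2$ weighs two-step paths by ordinal arithmetic. The semantics of $\Box^2$ assumes that the cardinals involved are regular. Wang supports this assumption with a ``finite'' model property, modelled on the L\"owenheim--Skolem theorem: every satisfiable formula has a model smaller than $\aleph_\omega$~\cite[Theorem~14, Corollary~15]{Wang}. This is a theorem of the weaker form. In this paper we ask what becomes of $\aleph_\omega$ in the stronger form.

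Under the regularity assumption, the answer for trees is that $\aleph_\omega$ survives and cannot be lowered. For general Kripke models the answer is governed by the formula
\[
\chi\;=\;\Diamond q\land\Box\bigl(\Diamond p\land(p\leftrightarrow\Diamond\neg p)\bigr).
\]
We show that any bound on the size of submodels preserving $\chi$ is also a bound for submodels preserving all formulae at all worlds. The least bound, if it exists, is a weakly Mahlo cardinal. Without the regularity assumption it is at least the first weakly inaccessible cardinal. If a supercompact cardinal is consistent, then in each case the least bound can be the first cardinal of its kind. On the other hand, an even simpler formula has no bound at all if $V=L$. Degree two is optimal here, since countable submodels suffice for degree one.

Modal logics that compare numbers of successors have also been studied by van Benthem and Icard~\cite{vBI} and by Fu and Zhao~\cite{FZ}. The closest earlier work, however, is that of Magidor and V\"a\"an\"anen~\cite{MV}, continued by Henney-Turner~\cite{HT}. Magidor and V\"a\"an\"anen showed that the L\"owenheim--Skolem--Tarski number of first-order logic with the equicardinality quantifier is at least the first weakly inaccessible cardinal, and that its existence implies projective determinacy. With the equicofinality quantifier added, the number is at least the first weakly Mahlo cardinal. Our lower bounds follow this pattern, and we use their forcing theorems for sharpness. What is new is that one propositional modal formula suffices, and that its least bound over regular models is itself weakly Mahlo. The main difficulty is that a modal formula gives no direct way to close a submodel under functions of two variables. Two arguments with scales are adapted from the literature: Zapletal's proof of Kunen's theorem~\cite{Zap}, and the interleaving argument for good scales as in~\cite{BM}. Both are also used by Goldberg and Thei~\cite{GT}.

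Section~\ref{sec.not} fixes notation, and Section~\ref{sec.tml} recalls the logic. Section~\ref{sec.tree} treats degree one and trees. Section~\ref{sec.sys} develops the set theory we need, and Section~\ref{sec.one} connects it with $\chi$. Section~\ref{sec.holmes} examines a formula suggested by Wang's discussion of Sherlock Holmes. Section~\ref{sec.main} assembles the main theorem, and Section~\ref{sec.con} concludes.

\section{Notational Conventions}\label{sec.not}

We work in ZFC, with the following conventions.
\begin{itemize}
\item An ordinal is the set of its predecessors. We write $\ot$ for order type and $\cf$ for cofinality. Regular cardinals are infinite.
\item A cardinal is \emph{weakly inaccessible} if it is an uncountable regular limit cardinal. It is \emph{weakly Mahlo} if, in addition, the regular cardinals below it form a stationary set.
\item For functions on $\omega$, $f<^*g$ means that $f(n)<g(n)$ for all but finitely many $n$.
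\item Let $\lambda>\cf\lambda=\omega$ be a cardinal. A \emph{scale} at $\lambda$ consists of increasing regular cardinals $\lambda_n$ with supremum $\lambda$, and a sequence $(f_\alpha)_{\alpha<\lambda^+}$ that is increasing and cofinal in $(\prod_n\lambda_n,<^*)$. Every such $\lambda$ has a scale~\cite{Shelah}.
\item The set of propositional letters is countable and contains $p$ and $q$.
\end{itemize}

\section{Transfinite Modal Logic}\label{sec.tml}

\begin{definition}[Languages]
The language \STML{} is built from letters by $\neg$, $\land$ and $\Box$. The language \DTML{} also has the modality $\Box^2$. We write $\Diamond$ for $\neg\Box\neg$. The \emph{degree} of a formula is its modal depth, where $\Box^2$ counts twice.
\end{definition}

\begin{definition}[Regular Model]
For a world $t$ of a Kripke model $\M=(S,R,V)$, put
\[
R(t)=\{u:tRu\},\qquad \kappa_t=|R(t)|,\qquad \pi_t=|\{(u,v):tRu,\ uRv\}|.
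\]
The world $t$ is \emph{live} if $R(t)\neq\emptyset$. The model is \emph{regular} if every $\pi_t$ is finite or regular.
\end{definition}

\begin{remark}
Assumption~1 of~\cite{Wang} asks informally that all infinite cardinals under discussion be regular. The semantics needs this only for the cardinals $\pi_t$, so we take that as the definition. Proposition~\ref{pro.strict} deals with a stricter reading.
\end{remark}

\begin{definition}[Semantics~\cite{Wang}]
Letters and Boolean connectives are interpreted as usual, and $\ext\phi$ is the set of worlds satisfying $\phi$.
\begin{itemize}
\item If $\kappa_t$ is finite, $\Box\phi$ holds at $t$ iff all successors of $t$ satisfy $\phi$. Otherwise it holds iff fewer than $\kappa_t$ successors falsify $\phi$.
\item If $\pi_t$ is finite, $\Box^2\phi$ holds at $t$ iff all two-step paths from $t$ end in $\ext\phi$. Suppose $\pi_t$ is regular. Well-order the live successors of $t$, and the successors of each of them, in the least possible order types. Order the two-step paths lexicographically, and let $o(Z)$ be the order type of those ending in $Z$. Then $\Box^2\phi$ holds at $t$ iff $o(\ext{\neg\phi})\cdot\pi_t\leqslant o(\ext\phi)$ in ordinal arithmetic.
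\end{itemize}
\end{definition}

Thus \STML{} is interpreted in all models and \DTML{} in regular ones. When $\kappa_t$ is infinite, $\Diamond\phi$ says that $\kappa_t$ many successors satisfy $\phi$. It is convenient to describe $\Box^2$ by cardinalities too, as in the proof of~\cite[Proposition~9]{Wang}.

\begin{definition}[Rank]
For $Z\subseteq S$, put
\begin{align*}
G_t(Z)&=R(t)\cap Z,\\
E_t(Z)&=\{u\in R(t):G_u(Z)\neq\emptyset\},\\
H_t(Z)&=\{u\in E_t(Z):|G_u(Z)|=\pi_t\}.
\end{align*}
Suppose $\pi_t$ is regular. Let $\rk_t(Z)=2$ if $|H_t(Z)|=\pi_t$. Failing this, let $\rk_t(Z)=1$ if $|E_t(Z)|=\pi_t$ or $H_t(Z)\neq\emptyset$. Otherwise let $\rk_t(Z)=0$.
\end{definition}

\begin{lemma}\label{lm.rank}
Suppose $\pi_t$ is regular. Then $\rk_t(Z)\geqslant1$ iff $\pi_t$ many two-step paths from $t$ end in $Z$. Moreover, $\Box^2\phi$ holds at $t$ iff $\rk_t(\ext\phi)>\rk_t(\ext{\neg\phi})$.
\end{lemma}
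\begin{proof}
The first claim is immediate from the regularity of $\pi=\pi_t$. An ordinal sum of length at most $\pi$, with terms at most $\pi$, is at most $\pi^2$. By~\cite[Theorem~8]{Wang}, it equals $\pi^2$ iff $\pi$ many terms equal $\pi$. So if $o(Z)>0$ and $k=\rk_t(Z)$, then $\pi^k\leqslant o(Z)<\pi^{k+1}$, and hence $o(Z)\cdot\pi=\pi^{k+1}$. This proves the second claim when $o(\ext{\neg\phi})>0$. When $o(\ext{\neg\phi})=0$, both sides are true.
\end{proof}

\begin{definition}[Submodel Bound]
For non-empty $N\subseteq S$, the \emph{submodel} $\M\res N$ is obtained by restricting $R$ and $V$ to $N$. It is \emph{elementary} for a set of formulae if each of them has the same truth value in $\M$ and in $\M\res N$ at every world of $N$.

An infinite cardinal $\kappa$ is a \emph{submodel bound} for $\phi$ if the following holds. Whenever $\M$ is regular and $\M,s\vDash\phi$, there is $N\ni s$ such that $|N|<\kappa$, the model $\M\res N$ is regular, and $\M\res N,s\vDash\phi$. For $\phi$ in \STML, a \emph{free submodel bound} is defined by dropping both regularity requirements.
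\end{definition}

\begin{lemma}\label{lm.pres}
Let $\M$ be regular, and let $\Phi$ be a set of formulae closed under subformulae. Let $Z$ range over $S$ and the sets $\ext\psi,\ext{\neg\psi}$ with $\psi\in\Phi$. Suppose that $\emptyset\neq N\subseteq S$ and that the following hold for every $t\in N$.
\begin{itemize}
\item[(P1)] $N$ meets each non-empty set of the form $G_t(Z)$, $E_t(Z)$ or $H_t(Z)$.
\item[(P2)] If $\kappa_t$ is infinite, then so is $R(t)\cap N$, and $|G_t(Z)\cap N|=|R(t)\cap N|$ iff $|G_t(Z)|=\kappa_t$.
\item[(P3)] If $\pi_t$ is infinite, there is a regular $\pi'$ with the following property. Whenever $A$ is $E_t(Z)$, $H_t(Z)$, or $G_u(Z)$ with $u\in R(t)\cap N$, we have $|A\cap N|\leqslant\pi'$, with equality iff $|A|=\pi_t$.
\end{itemize}
Then $\M\res N$ is regular and elementary for $\Phi$. If $\Phi\subseteq\STML$, then elementarity holds for arbitrary $\M$, and it needs only (P2) and the part of (P1) about $G_t(Z)$.
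\end{lemma}
\begin{proof}
Fix $t\in N$. By (P1) at the successors of $t$, the set $E_t(Z\cap N)$ computed in the submodel is $E_t(Z)\cap N$. If $\pi_t$ is finite, it remains finite. Suppose it is infinite. By (P3), at most $\pi'$ two-step paths from $t$ remain. Since $|E_t(S)|=\pi_t$ or $H_t(S)\neq\emptyset$, (P1) and (P3) show that exactly $\pi'$ remain. So the submodel is regular. By (P3), the set $H_t(Z\cap N)$ computed there is $H_t(Z)\cap N$. By (P1) and (P3), the rank of $Z\cap N$ in the submodel is therefore $\rk_t(Z)$.

Now use induction on formulae. For $\Box\psi$, apply (P1) to $G_t(\ext{\neg\psi})$ if $\kappa_t$ is finite, and (P2) otherwise. For $\Box^2\psi$, apply (P1) to $E_t(\ext{\neg\psi})$ if $\pi_t$ is finite, and Lemma~\ref{lm.rank} otherwise.
\end{proof}

\section{Toward a Submodel Property}\label{sec.tree}

We begin with two cases in which small submodels exist.

\begin{proposition}\label{pro.one}
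For every formula of degree at most one, $\aleph_1$ is a submodel bound and a free submodel bound.
\end{proposition}
\begin{proof}
If $\kappa_s$ is finite, keep $s$ and its successors. Otherwise classify the successors by the values of the finitely many letters in the formula. Keep $s$ and $\aleph_0$ members of each class of size $\kappa_s$. A union of classes has size $\kappa_s$ iff infinitely many of its members are kept, so the formula keeps its truth value at $s$. Countable models are regular.
\end{proof}

By a \emph{tree} we mean a model in which each world is reached from the root by exactly one finite path.

\begin{theorem}\label{th.tree}
Let $d\geqslant2$.
\begin{enumerate}
\item If a \DTML{} formula of degree $d$ holds at the root of a regular tree, then it holds at the root of a regular subtree of size at most $\aleph_{3d}$.
\item Some \DTML{} formula of degree $d$ holds at the root of a regular tree, but does not hold there in any regular submodel smaller than $\aleph_{d-1}$.
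\end{enumerate}
\end{theorem}
\begin{proof}
(1) Deleting the worlds of depth greater than $d$ preserves regularity and the truth of the formula at the root. So assume there are none. Let $\Phi$ be the finite set of subformulae.

We assign integers $a(t),b(t)$ to the worlds, starting with $a=2d$ at the root. Let $b(t)$ be $a(t)-1$, $a(t)$ or $a(t)+1$ according as $\pi_t$ is less than, equal to or greater than $\kappa_t$. For $u\in R(t)$, let $a(u)=b(t)$ if $\kappa_u=\pi_t$, and $a(u)=b(t)-1$ if $\kappa_u<\pi_t$. At depth $k$ we have $2d-2k\leqslant a(t)\leqslant2d+k$, and at depth $d$ we have $b(t)=a(t)$. So all labels lie between $0$ and $3d$. Put
\[
\kappa'_t=\min(\kappa_t,\aleph_{a(t)}),\qquad \pi'_t=\min(\pi_t,\aleph_{b(t)}).
\]
If $\mu<\nu$ and $a<b$, then $\min(\mu,\aleph_a)<\min(\nu,\aleph_b)$. Hence $\kappa'_t$ compares with $\pi'_t$ as $\kappa_t$ does with $\pi_t$. Likewise, for $u\in R(t)$, $\kappa'_u$ compares with $\pi'_t$ as $\kappa_u$ does with $\pi_t$.

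Choose $N$ from the root downward. Let $t$ be already kept. If $\kappa_t$ is finite, keep all its successors. Otherwise divide $R(t)$ into finitely many non-empty classes by membership in the sets $G_t(Z),E_t(Z),H_t(Z)$. From a class $C$, keep $\kappa'_t$ members if $|C|=\kappa_t$, keep $\pi'_t$ members if $|C|=\pi_t<\kappa_t$, and keep one member otherwise. Then $|N|\leqslant\aleph_{3d}$, and (P1) and (P2) hold.

For (P3), let $\pi_t$ be infinite and take $\pi'=\pi'_t$. Finite sets $A$ need no attention. A class of live successors of $t$ has size at most $\pi_t$. It keeps $\pi'_t$ members if its size is $\pi_t$, and fewer otherwise. This settles $E_t(Z)$ and $H_t(Z)$. For infinite $A=G_u(Z)$ we have $|A\cap N|\leqslant\kappa'_u\leqslant\pi'_t$, with equality throughout iff $|A|=\kappa_u=\pi_t$. So Lemma~\ref{lm.pres} applies.

(2) Put
\[
\phi_0=\Diamond\top\land\Box\neg p,\qquad \phi_{n+1}=\Box\phi_n\land\neg\Box^2\neg p.
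\]
The degree of $\phi_n$ is $n+1$. We define trees $\T_n$ whose roots falsify $p$. The root of each $\T_n$ has one successor that is a leaf satisfying $p$. In addition, the root of $\T_0$ sees $\aleph_0$ leaves falsifying $p$, and the root of $\T_{n+1}$ sees the roots of $\aleph_{n+1}$ copies of $\T_n$. At the root of $\T_{n+1}$, both $\ext p$ and $\ext{\neg p}$ have rank $1$. By induction, $\phi_n$ holds at the root of $\T_n$.

Consider a regular submodel of $\T_n$ that satisfies $\phi_n$ at the root $r$. If $n=0$, assume also that it contains the $p$-leaf. We show by induction that $\kappa_r\geqslant\aleph_n$ in the submodel. For $n=0$, the formula $\Box\neg p$ holds despite an exception, so $\kappa_r$ is infinite.

For $n+1$, compute everything in the submodel, and call a successor of $r$ \emph{good} if it satisfies $\phi_n$. Good worlds are live. By induction, every good $t\in E_r(\ext p)$ has $\kappa_t\geqslant\aleph_n$.

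First, $\pi_r$ is infinite. This is clear if $\kappa_r$ is infinite, since there are then infinitely many good successors. If $\kappa_r$ and $\pi_r$ were both finite, all successors would be good and $E_r(\ext p)$ would be non-empty, so some successor would have infinitely many successors.

Since $H_r(\ext p)=\emptyset$ and $\Box^2\neg p$ fails, Lemma~\ref{lm.rank} gives $|E_r(\ext p)|=\pi_r$ and $\rk_r(\ext{\neg p})\leqslant1$. Thus $\kappa_r\geqslant\pi_r$, and fewer than $\pi_r$ successors $t$ have $\kappa_t=\pi_r$. There are $\kappa_r$ good successors, all live, so $\kappa_r=\pi_r$. Hence fewer than $\pi_r$ successors fail to be good. Some good $t\in E_r(\ext p)$ therefore has $\aleph_n\leqslant\kappa_t<\pi_r=\kappa_r$, as required.
\end{proof}

So $\aleph_\omega$ is the least bound that works for all formulae on regular trees. The proof depends on each world having only one predecessor. In a general model, worlds that are negligible for one predecessor may be indispensable for another.

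\begin{example}\label{ex.two}
Let $\eta=\Diamond\top\land\Box(\neg p\land\Box p)$. Let $s$ falsify $p$, and let it see $\aleph_0$ many $p$-worlds and $\aleph_1$ many other $\neg p$-worlds. Each of the latter sees $s$ and all the $p$-worlds. Then $\eta$ holds at $s$. A submodel satisfying $\eta$ at $s$ must keep infinitely many $p$-worlds in order to outweigh $s$. It must then keep uncountably many $\neg p$-worlds in order to outweigh those.
\end{example}

The next section measures how far demands of this kind can accumulate.

\section{Systems of Cardinal Comparisons}\label{sec.sys}

\subsection{Faithful Sets}

\begin{definition}[System]
A \emph{system} $(X,D)$ assigns to each $x\in X$ a countable family $D(x)$ of subsets of $X$. A set $Y\subseteq X$ is \emph{faithful} if, for all $x\in Y$ and $A,B\in D(x)$:
\begin{itemize}
\item[(F1)] if $A$ is finite then $A\subseteq Y$, and if $A$ is infinite then so is $A\cap Y$;
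\item[(F2)] $|A|\leqslant|B|$ iff $|A\cap Y|\leqslant|B\cap Y|$.
\end{itemize}
It is \emph{regularly faithful} if, for all such $x$ and $A$, we also have:
\begin{itemize}
\item[(F3)] if $|A|$ is regular, then so is $|A\cap Y|$.
\end{itemize}
\end{definition}

In particular, if $x\in Y$ and $\{y\}\in D(x)$, then $y\in Y$.

\begin{definition}[System Bound]
An infinite cardinal $\kappa$ is a \emph{system bound} if every point of every system lies in a regularly faithful set of size less than $\kappa$. It is a \emph{free system bound} if every point lies in a faithful set of size less than $\kappa$.
\end{definition}

\subsection{Lower Bounds}

\begin{definition}[System $\Osys_\theta$]
Let $\theta$ be an uncountable limit cardinal. For each uncountable cardinal $\lambda<\theta$, fix a cofinal set $C_\lambda\subseteq\lambda$ of order type $\cf\lambda$. If $\lambda$ is a limit cardinal, let $C_\lambda$ consist of infinite cardinals. If $\lambda$ is weakly inaccessible but not weakly Mahlo, let $C_\lambda$ be closed and consist of singular cardinals. If $\cf\lambda=\omega$, fix a scale $(\lambda_n),(f^\lambda_\alpha)$ at $\lambda$.

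The system $\Osys_\theta$ has domain $\theta\cup(\theta\times\theta)$. Its families consist of the following sets, where $\omega\leqslant\alpha<\theta$.
\begin{itemize}
\item[(D1)] With $\lambda=|\alpha|$, the family $D(\alpha)$ contains $\alpha$, $\lambda$, $\lambda^+$, $\{\lambda\}$ and $\{\lambda^+\}$.
\item[(D2)] If $\lambda=|\alpha|$ is singular of cofinality $\omega$, then $D(\alpha)$ contains $\{\lambda_n\}$ and $\{f^\lambda_\alpha(n)\}$ for all $n$.
\item[(D3)] For an uncountable cardinal $\lambda$, the family $D(\lambda)$ contains $C_\lambda$, $\cf\lambda$, $\{\cf\lambda\}$ and $\{\lambda\}\times\lambda$. If $\lambda=\mu^+$ for a cardinal $\mu$, it contains $\{\mu\}$.
\item[(D4)] For an uncountable cardinal $\lambda$ and $\beta<\lambda$, the family $D((\lambda,\beta))$ contains $\omega$, $\{\lambda\}\times C_\lambda$, $\{\lambda\}\times(C_\lambda\cap\beta)$, $\{\beta\}$ and $\{(\lambda,\gamma)\}$. Here $\gamma$ is the least element of $C_\lambda$ above $\beta$.
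\end{itemize}
Given a faithful set $Y$, an infinite cardinal $\lambda\in Y$ is \emph{full} if $|Y\cap\lambda|=\lambda$, and \emph{thin} otherwise.
\end{definition}

\begin{remark}
We would like $Y$ to be closed under the two-variable function $(\lambda,\beta)\mapsto\gamma$ in (D4), but each demand is triggered by a single point. The set $\{\lambda\}\times\lambda$ is a substitute. Preserving its cardinality gives closure at cofinally many arguments, which is enough.
\end{remark}

\begin{lemma}\label{lm.ord}
Let $Y$ be faithful in $\Osys_\theta$, and let $\lambda\in Y$ be an infinite cardinal.
\begin{itemize}
\item[(a)] $\ot(Y\cap\lambda)$ is an infinite cardinal.
\item[(b)] If $\lambda>\omega$, then $Y\cap C_\lambda$ is cofinal in $Y\cap\lambda$.
\item[(c)] If $Y$ is regularly faithful and $\cf\lambda>\omega$, then $\ot(Y\cap\lambda)$ has uncountable cofinality.
\end{itemize}
\end{lemma}
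\begin{proof}
(a) The set $Y\cap\lambda$ is infinite. For infinite $\alpha\in Y\cap\lambda$, (D1) gives $|Y\cap\alpha|<\bigl|Y\cap|\alpha|^+\bigr|\leqslant|Y\cap\lambda|$. So every proper initial segment of $Y\cap\lambda$ has smaller cardinality.

(b) Let $P=\{\beta<\lambda:(\lambda,\beta)\in Y\}$. By (D4), $P\subseteq Y\cap\lambda$, and by (D3), $|P|=|Y\cap\lambda|$. So $P$ is cofinal in $Y\cap\lambda$ by (a). By (D4), the set $K=P\cap C_\lambda$ is cofinal in $P$.

(c) Apply (F2) and (F3) at the points $(\lambda,\gamma)$ with $\gamma\in K$. They show that $|K|$ is regular and uncountable, and that $|K\cap\gamma|<|K|$ for every $\gamma\in K$. Thus $\ot K$ is an uncountable regular cardinal, and $K$ is cofinal in $Y\cap\lambda$.
\end{proof}

\begin{lemma}\label{lm.least}
Let $Y$ be faithful in $\Osys_\theta$, and suppose $\nu$ is its least thin cardinal. Then $\nu$ is weakly inaccessible. If $Y$ is regularly faithful, then $\nu$ is weakly Mahlo.
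\end{lemma}
\begin{proof}
By (F1), $\nu>\omega$. If $\nu=\mu^+$, then $\mu$ belongs to $Y$ and is full. So $|Y\cap\nu|>|Y\cap\mu|=\mu$, a contradiction. If $\nu$ is singular, then $\cf\nu$ belongs to $Y$ and is full. So $|Y\cap C_\nu|=\cf\nu$, and $Y\cap C_\nu$ is cofinal in $\nu$. Its members are full cardinals, which makes $\nu$ full, again a contradiction. Hence $\nu$ is weakly inaccessible.

Suppose $Y$ is regularly faithful. Then $\delta=|Y\cap\nu|<\nu$ is regular. For infinite $\alpha\in Y\cap\nu$, the cardinal $|\alpha|^+$ lies in $Y\cap\nu$ and is full, so $\alpha<\delta$. Thus $Y\cap\nu$ is a subset of $\delta$ of size $\delta$, and its supremum is $\delta$. By Lemma~\ref{lm.ord}(b), $\delta$ is a limit point of $C_\nu$. If $\nu$ were not weakly Mahlo, $\delta$ would belong to $C_\nu$ and be singular.
\end{proof}

The last step of the next proof is Zapletal's argument~\cite{Zap}.

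\begin{lemma}\label{lm.above}
If $Y$ is regularly faithful in $\Osys_\theta$, then no full cardinal lies above a thin one.
\end{lemma}
\begin{proof}
Suppose $\nu<\mu$, where $\nu$ is thin and $\mu$ is full. For each infinite cardinal $\xi\leqslant\mu$, let $j(\xi)$ be the ordinal $\alpha\in Y$ with $\ot(Y\cap\alpha)=\xi$. This $\alpha$ is a cardinal, because $|\alpha|\in Y$ and $\bigl|Y\cap|\alpha|\bigr|=\xi$ by (D1). The map $j$ is strictly increasing, it satisfies $j(\xi)\geqslant\xi$, and its fixed points are exactly the full cardinals up to $\mu$.

Put $\nu_0=|Y\cap\nu|$ and $\nu_{k+1}=j(\nu_k)$. By Lemma~\ref{lm.ord}(a), $\nu_1=\nu>\nu_0$. So the $\nu_k$ increase strictly and stay below $\mu$. Let $\lambda\leqslant\mu$ be their supremum. If $\nu_k\leqslant\xi<\nu_{k+1}$, then $j(\xi)\geqslant\nu_{k+1}>\xi$. Hence no cardinal in $[\nu_0,\lambda)$ is full.

The set $Y\cap j(\lambda)$ has order type $\lambda$, so $\cf j(\lambda)=\omega$ by Lemma~\ref{lm.ord}(c). By (D2), this set is cofinal in $j(\lambda)$. It is also the union of the sets $Y\cap j(\nu_k)\subseteq\lambda$. Therefore $j(\lambda)=\lambda$, that is, $\lambda$ belongs to $Y$ and is full. By (D1), $|Y\cap\lambda^+|>\lambda$, so $Y\cap[\lambda,\lambda^+)$ is cofinal in $\lambda^+$.

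For all large $n$, the regular cardinal $\lambda_n\in Y$ lies in $[\nu_0,\lambda)$ and is therefore thin. So there is $g\in\prod_n\lambda_n$ with $Y\cap\lambda_n\subseteq g(n)$ for all large $n$. By (D2), $f^\lambda_\alpha<^*g$ for every $\alpha\in Y\cap[\lambda,\lambda^+)$. Thus $g$ bounds the whole scale, a contradiction.
\end{proof}

\begin{theorem}\label{th.sys}
If $\kappa$ is a free system bound, then there is a weakly inaccessible cardinal $\nu\leqslant\kappa$. The least system bound, if it exists, is weakly Mahlo.
\end{theorem}
\begin{proof}
For the first claim, take a limit cardinal $\theta>\kappa$ and a faithful set $Y\ni\kappa$ in $\Osys_\theta$ with $|Y|<\kappa$. Then $\kappa$ is thin, and Lemma~\ref{lm.least} applies.

Now let $\kappa$ be the least system bound. For each infinite cardinal $\nu<\kappa$, choose a system with a point $y_\nu$ that lies in no regularly faithful set smaller than $\nu$. Let $Y_\nu\ni y_\nu$ be a regularly faithful set of the least possible size $\mu_\nu$. Then $\nu\leqslant\mu_\nu<\kappa$. Make $Y_\nu$ a system by replacing each set $A$ with $A\cap Y_\nu$. A regularly faithful subset of this restricted system is regularly faithful in the original one. So if it contains $y_\nu$, its size is $\mu_\nu$.

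Take a limit cardinal $\theta>\kappa$, and form the disjoint union of $\Osys_\theta$ and all the systems $Y_\nu$. For each infinite cardinal $\nu<\kappa$, add to $D(\nu)$ the four sets $\{y_\nu\}$, $\{\mu_\nu\}$, $Y_\nu$ and $\mu_\nu$. Let $Y\ni\kappa$ be regularly faithful in this system, with $|Y|<\kappa$. Its part in each component is regularly faithful there, and $\kappa$ is thin.

If $\nu\in Y\cap\kappa$ is an infinite cardinal, then $y_\nu,\mu_\nu\in Y$ and
\[
|Y\cap\mu_\nu|=|Y\cap Y_\nu|=\mu_\nu.
\]
So $\mu_\nu\geqslant\nu$ is full, and $\nu$ is full by Lemma~\ref{lm.above}. Hence $\kappa$ is the least thin cardinal. By Lemma~\ref{lm.least} it is weakly Mahlo.
\end{proof}

\subsection{Upper Bounds}

The quantifier $I$ says that two definable sets have the same cardinality. The quantifier $Q^{\mathrm{ec}}$ says that two definable linear orders have the same cofinality. Call an infinite cardinal $\kappa$ an \emph{LST cardinal} for a logic if, in any finite vocabulary, every model of a sentence has a substructure of size less than $\kappa$ satisfying that sentence.

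\begin{theorem}[Magidor and V\"a\"an\"anen~\cite{MV}; see also~\cite{HT}]\label{th.mv}
If ZFC with a supercompact cardinal is consistent, then each of the following is consistent with ZFC.
\begin{enumerate}
\item The first weakly inaccessible cardinal is an LST cardinal for first-order logic with $I$.
\item The first weakly Mahlo cardinal is an LST cardinal for first-order logic with $I$ and $Q^{\mathrm{ec}}$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lm.upper}
An LST cardinal for first-order logic with $I$ is a free system bound. An LST cardinal for first-order logic with $I$ and $Q^{\mathrm{ec}}$ is a system bound. Every supercompact cardinal is a system bound.
\end{lemma}
\begin{proof}
Let $(X,D)$ be a system and $z\in X$. We may assume $X\subseteq\theta$ for an uncountable cardinal $\theta>|X|$. List $D(x)\cup\{\emptyset\}$ as $A(x,n)$ for $n<\omega$, and let $A(x,n)=\emptyset$ for all other pairs from $\theta$. Equip $(\theta,<)$ with the following:
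\begin{itemize}
\item constants $0$ and $z$, and the ordinal successor function;
\item predicates for the cardinals and for the regular cardinals;
\item the relation $y\in A(x,n)$ and the function $c(x,n)=|A(x,n)|$;
\item a function $e$ such that $\{e(x,n,k):k<\omega\}$ is $A(x,n)$ when this set is finite and non-empty, and is an infinite subset of it when it is infinite.
\end{itemize}
Every substructure contains $\omega\cup\{z\}$ and satisfies (F1). Consider the sentence saying that each $A(x,n)$ is equinumerous with the set of predecessors of $c(x,n)$, and that no element below a cardinal has as many predecessors as that cardinal. If a substructure $Y$ satisfies it, then $Y\cap X$ is faithful. With $Q^{\mathrm{ec}}$, add that the order below a regular cardinal differs in cofinality from the order below any smaller element. This gives (F3).

Finally, let $\kappa$ be supercompact and $\lambda=\max(\kappa,|X|)$. Take an elementary embedding $j$ of the universe into an inner model $W$ closed under $\lambda$-sequences, with critical point $\kappa$ and $j(\kappa)>\lambda$. Since $D(x)$ is countable, $j(D(x))=\{j(A):A\in D(x)\}$. Moreover, $j(A)\cap j[X]=j[A]$ has cardinality $|A|$ in $W$. So in $W$ the set $j[X]$ is regularly faithful, contains $j(z)$, and has size less than $j(\kappa)$. Elementarity finishes the proof.
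\end{proof}

\section{One Formula for the Whole Logic}\label{sec.one}

Recall that $\chi=\Diamond q\land\Box\psi$, where $\psi=\Diamond p\land(p\leftrightarrow\Diamond\neg p)$. At a $p$-world, $\psi$ demands a balance between $p$ and $\neg p$. At a $\neg p$-world, it demands that $p$ prevail. We use these two demands to express equality and strict inequality of cardinals.

\begin{lemma}\label{lm.code}
For every system $(X,D)$ and $z\in X$ there is a regular pointed model $\M,r\vDash\chi$ with the following property. Whenever $r\in N$ and $\M\res N,r\vDash\chi$, there is a faithful set $Y\ni z$ with $|Y|\leqslant|N|$. If $\M\res N$ is regular, then $Y$ can be taken regularly faithful.
\end{lemma}
\begin{proof}
\emph{Construction.} The root $r$ falsifies $p$ and $q$. We first describe one \emph{block} of worlds. For each $x\in X$, it has $p$-worlds $x^0,x^1,\dots$ and a $\neg p$-world $\bar x$. The only successor of $\bar x$ is $x^0$. The successors of $x^n$ are $x^{n+1}$ and the $n$th \emph{task} of $x$. The tasks of $x$ are the following countably many $\neg p$-worlds, listed in a sequence of length $\omega$ with repetitions allowed.
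\begin{itemize}
\item[(T0)] The world $\bar x$ is a task. So is $\bar y$, for each $y$ in a finite member of $D(x)$.
\item[(T1)] Let $A\in D(x)\cup\{\emptyset\}$, and let $B\in D(x)$ be infinite with $|A|<|B|$. Choose $B'\subseteq B$ of regular cardinality greater than $|A|$, taking $B'=B$ if $|B|$ is regular. Add a new task whose successors are $\bar x$, all $\bar a$ with $a\in A$, and all $b^0$ with $b\in B'$.
\item[(T2)] Let $A,B\in D(x)$ be infinite with $|A|=|B|$. Add a new task $g$ and two new $p$-worlds $g',g''$. The only successor of $g$ is $g'$. The successors of $g'$ are $r$ and $g''$. The successors of $g''$ are $r$, all $\bar a$ with $a\in A$, and all $b^0$ with $b\in B$.
\end{itemize}
Within the block, $q$ holds only at $z^0$. Fix a regular cardinal $\Theta\geqslant|X|$. The model $\M$ consists of $r$ and $\Theta$ disjoint copies of the block. The root sees every world except itself.

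\emph{Truth of $\chi$.} The worlds $x^n$ and $g'$ have one $p$-successor and one $\neg p$-successor. The worlds $\bar x$ and $g$ have a single successor, which satisfies $p$. At a world of type (T1), the $p$-successors are infinitely many and outnumber the others. At $g''$, the two kinds of successors are equinumerous. So $\psi$ holds throughout every block. Since $\Theta$ successors of $r$ satisfy $q$, we have $\M,r\vDash\chi$.

\emph{Regularity.} At $r$, $g'$ and $g''$, the number of two-step paths is $\Theta$. At $\bar x$ and $g$ it is $2$. At a world of type (T1) it is $|B'|$. At $x^n$ it is finite or one of the cardinals $|B'|$. So $\M$ is regular.

\emph{A block without exceptions.} Suppose $\M\res N,r\vDash\chi$. Call a world of $N\setminus\{r\}$ \emph{bad} if it falsifies $\psi$ in $\M\res N$. If $N$ is finite, it contains a $q$-world and no bad world. If $N$ is infinite, it contains $|N|$ many $q$-worlds, all in different blocks, and fewer than $|N|$ bad worlds. In both cases, some block has its $q$-world in $N$ and has no bad world. We work in that block.

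\emph{The faithful set.} If a world of the form $x^n$, $\bar x$, $g$ or $g'$ belongs to $N$, then $\psi$ forces all its successors into $N$. Consequently
\[
Y=\{x:x^0\in N\}=\{x:\bar x\in N\}
\]
contains $z$. Moreover, for $x\in Y$, all tasks of $x$ and their associated worlds $g',g''$ belong to $N$.

Fix $x\in Y$. By (T0), the finite members of $D(x)$ are contained in $Y$. A task of type (T1) satisfies $\Box p$ in the submodel although it sees $\bar x$. So $B'\cap Y$ is infinite and
\[
|A\cap Y|<|B'\cap Y|\leqslant|B\cap Y|.
\]
The case $A=\emptyset$ completes (F1). A world $g''$ satisfies $\Diamond p\land\Diamond\neg p$, and its sets $A\cap Y$ and $B\cap Y$ are infinite by (F1). Hence $|A\cap Y|=|B\cap Y|$. Together these facts give (F2).

Finally, let $B\in D(x)$ have regular cardinality, and consider the task of type (T1) for $\emptyset$ and $B$. In the submodel it has $|B\cap Y|$ successors, each of which has one or two successors. It therefore starts exactly $|B\cap Y|$ two-step paths. If the submodel is regular, this gives (F3).
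\end{proof}

\begin{theorem}\label{th.eq}
For an infinite cardinal $\kappa$, the following are equivalent.
\begin{itemize}
\item[(a)] $\kappa$ is a submodel bound for $\chi$.
\item[(b)] $\kappa$ is a system bound.
\item[(c)] Every world of every regular model lies in a regular submodel of size less than $\kappa$ that is elementary for \DTML.
\end{itemize}
The same holds with free bounds in (a) and (b), and with arbitrary models, arbitrary submodels and \STML{} in (c).
\end{theorem}
\begin{proof}
In both versions, (c) trivially implies (a), and (a) implies (b) by Lemma~\ref{lm.code}.

Assume (b), and let $\M$ be regular with $s\in S$. Let $X$ be the disjoint union of $S$ and an uncountable limit cardinal $\theta>|S|$. For $t\in S$, call $G_t(\ext\phi)$, $E_t(\ext\phi)$ and $H_t(\ext\phi)$ the \emph{basic sets} of $t$, where $\phi$ ranges over \DTML. Let $D(t)$ consist of these sets, together with the subsets $|A|$ and $|A|^+$ of $\theta$ for each infinite basic set $A$ of $t$. Let $D$ be empty on $\theta$. Take a regularly faithful $Y\ni s$ with $|Y|<\kappa$, and put $N=Y\cap S$. Conditions (P1) and (P2) of Lemma~\ref{lm.pres} follow from (F1) and (F2).

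For (P3), we first compare basic sets $A$ and $B$ of possibly different worlds of $N$. Suppose $|B|=\lambda$ is infinite. If $|A|=\lambda$, then $|A\cap N|=|Y\cap\lambda|=|B\cap N|$. If $|A|=\mu<\lambda$, then $|A\cap N|<|B\cap N|$. This is clear for finite $\mu$, and otherwise
\[
|A\cap N|<|Y\cap\mu^+|\leqslant|Y\cap\lambda|=|B\cap N|.
\]
Now let $t\in N$ with $\pi_t$ infinite. Either $|E_t(S)|=\pi_t$, or by (P1) there is $u\in H_t(S)\cap N$, and then $|G_u(S)|=\pi_t$. So some world of $N$ has a basic set $B$ of size $\pi_t$. The cardinal $\pi'=|B\cap N|$ is regular by (F3), and the comparison above gives (P3). Lemma~\ref{lm.pres} yields (c).

For the free version, take $X=S$ and $D(t)=\{G_t(\ext\phi):\phi\in\STML\}$, and use the last sentence of Lemma~\ref{lm.pres}.
\end{proof}

\section{Sherlock Holmes' Formula}\label{sec.holmes}

The formula $\eta=\Diamond\top\land\Box(\neg p\land\Box p)$ of Example~\ref{ex.two} describes a reversal of belief like the one in~\cite[Section~7]{Wang}. At present $p$ is improbable, yet at almost every next stage it is almost certain. We show that a bound for this one-letter formula already has large cardinal strength.

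\begin{definition}[Good Scale]
A scale $(f_\alpha)_{\alpha<\lambda^+}$ is \emph{good} if the following holds for every $\delta<\lambda^+$ of uncountable cofinality. There are a cofinal $C\subseteq\delta$ and $m<\omega$ such that $f_\beta(n)<f_\gamma(n)$ whenever $\beta<\gamma$ are in $C$ and $n\geqslant m$.
\end{definition}

\begin{theorem}\label{th.holmes}
Let $\lambda>\cf\lambda=\omega$ be a cardinal with a good scale. Then there is a regular pointed model $\M,s\vDash\eta$ in which every submodel satisfying $\eta$ at $s$ has size $\lambda^+$.
\end{theorem}
\begin{proof}
The worlds are $s$, the ordinals $\alpha<\lambda^+$, and the pairs in $\omega\times\lambda$. The letter $p$ holds exactly at the pairs. The world $s$ sees all other worlds, and pairs see nothing. An ordinal $\alpha$ sees $s$ and the pairs $(n,f_\alpha(n))$ for $n<\omega$. Every $\pi_t$ is $0$ or $\lambda^+$, so the model is regular. Every ordinal satisfies $\neg p\land\Box p$, and there are only $\lambda$ pairs. So $\eta$ holds at $s$.

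Suppose $\M\res N,s\vDash\eta$ and $|N|\leqslant\lambda$. Let $P$ be the set of pairs in $N$, and let $J$ be the set of ordinals in $N$ that satisfy $\Box p$ in the submodel. By $\eta$, the set $J$ is non-empty. Each $\alpha\in J$ sees $s$, so $(n,f_\alpha(n))\in P$ for infinitely many $n$. Thus $\mu=|P|$ is infinite, and $\eta$ gives $|J|>\mu$.

Let $\delta$ be the supremum of the first $\mu^+$ elements of $J$. Then $\cf\delta=\mu^+$, and $\delta<\lambda^+$ because $\mu^+\leqslant\lambda$. Take $C$ and $m$ witnessing goodness at $\delta$. By recursion on $i<\mu^+$, choose an increasing sequence of ordinals $\beta_i\in C$, and ordinals $\alpha_i\in J$ with $\beta_i<\alpha_i<\beta_{i+1}$. For each $i$, choose $n_i\geqslant m$ such that
\[
(n_i,f_{\alpha_i}(n_i))\in P
\quad\text{and}\quad
f_{\beta_i}(n_i)<f_{\alpha_i}(n_i)<f_{\beta_{i+1}}(n_i).
\]
If $i<k$ and $n_i=n_k=n$, then
\[
f_{\alpha_i}(n)<f_{\beta_{i+1}}(n)\leqslant f_{\beta_k}(n)<f_{\alpha_k}(n).
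\]
So we have found $\mu^+$ distinct members of $P$, a contradiction.
\end{proof}

\begin{corollary}\label{cor.holmes}
If $\eta$ has a submodel bound or a free submodel bound, then $V\neq L$, and the axiom of determinacy holds in $L(\mathbb R)$.
\end{corollary}
\begin{proof}
Let $\lambda$ be a strong limit cardinal of cofinality $\omega$ above the bound. By Theorem~\ref{th.holmes}, there is no good scale at $\lambda$. Jensen's square principle at $\lambda$ implies that there is one~\cite{CFM}, so it fails. In $L$, square holds at every uncountable cardinal~\cite{Jensen}. Its failure at a singular strong limit cardinal implies determinacy in $L(\mathbb R)$~\cite{Steel}.
\end{proof}

\section{``Finite'' Submodel Property}\label{sec.main}

We can now say what replaces $\aleph_\omega$. Write $\sigma$ for the least submodel bound for $\chi$, and $\sigma_{\mathrm{free}}$ for its least free submodel bound, when these exist.

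\begin{theorem}\label{th.main}\leavevmode
\begin{enumerate}
\item If $\sigma$ exists, it is weakly Mahlo, and it is a submodel bound for every \DTML{} formula.
\item If $\sigma_{\mathrm{free}}$ exists, there is a weakly inaccessible cardinal at or below it, and it is a free submodel bound for every \STML{} formula.
\item If $\kappa$ is supercompact, then both cardinals exist and are at most $\kappa$.
\item Suppose ZFC with a supercompact cardinal is consistent. Then it is consistent that $\sigma$ is the first weakly Mahlo cardinal, and it is consistent that $\sigma_{\mathrm{free}}$ is the first weakly inaccessible cardinal.
\item If either cardinal exists, then $V\neq L$, and the axiom of determinacy holds in $L(\mathbb R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th.eq}, $\sigma$ is the least system bound and $\sigma_{\mathrm{free}}$ is the least free system bound, and each works for its whole language. So (1) and (2) follow from Theorem~\ref{th.sys}. Every system bound is a free system bound, so (3) follows from Lemma~\ref{lm.upper}. For (4), Theorem~\ref{th.mv} and Lemma~\ref{lm.upper} give the upper bounds, while (1) and (2) give the lower bounds. Either cardinal is a bound for $\eta$, so (5) follows from Corollary~\ref{cor.holmes}.
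\end{proof}

The proofs also give explicit counterexamples in ZFC.

\begin{corollary}
Let $\lambda$ be an infinite cardinal with no weakly inaccessible cardinal at or below it, for instance $\lambda=\aleph_\omega$. There is a regular pointed model $\M,r\vDash\chi$ in which every submodel satisfying $\chi$ at $r$, regular or not, has size at least $\lambda$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lm.code} to $\Osys_\theta$ with $\theta>\lambda$ and $z=\lambda$. By Lemma~\ref{lm.least}, $\lambda$ is full in every faithful set containing it.
\end{proof}

Finally we return to the reading of Wang's assumption. Call a model \emph{strictly regular} if, at every world, the numbers of successors, of live successors and of two-step paths are all finite or regular. These are the three cardinals attached to a world in the semantics of~\cite{Wang}. Define a \emph{strict submodel bound} by using this notion in place of regularity.

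\begin{proposition}\label{pro.strict}
If $\kappa$ is a strict submodel bound for $\chi$, then there is a weakly Mahlo cardinal at or below $\kappa$. If a supercompact cardinal is consistent, then it is consistent that the first weakly Mahlo cardinal is a strict submodel bound for every \DTML{} formula.
\end{proposition}
\begin{proof}
Apply the construction of Lemma~\ref{lm.code} to $\Osys_\theta$ with $\theta>\kappa$ and $z=\kappa$, but use (T2) only when $|A|=|B|$ is regular. All worlds are live, and every $\kappa_t$ is now finite or regular. So the model is strictly regular. A strictly regular submodel of size less than $\kappa$ satisfying $\chi$ at $r$ gives a set $Y\ni\kappa$ with $|Y|<\kappa$. This set satisfies (F1)--(F3), except possibly (F2) for two sets of the same singular cardinality.

The proof of Lemma~\ref{lm.least} never compares two such sets. It uses Lemma~\ref{lm.ord}(a), Lemma~\ref{lm.ord}(b) for a regular cardinal, the comparison of $\mu$ with $\mu^+$, and the comparison of $C_\nu$ with $\cf\nu$. So the least thin cardinal is weakly Mahlo, and it is at most $\kappa$.

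For the second claim, consider the submodel constructed in Theorem~\ref{th.eq}. The successors and the live successors of $t$ there form the sets $G_t(S)\cap N$ and $E_t(S)\cap N$. By (F3), the submodel is strictly regular whenever $\M$ is. Hence every system bound is a strict submodel bound for all formulae, and Theorem~\ref{th.main}(4) applies.
\end{proof}

\begin{remark}
Wang's theorem shows that, for satisfiability, one may stay among the cardinals $\aleph_n$, where regularity is automatic. For submodels, the regularity assumption can change the answer. In a universe where $\sigma_{\mathrm{free}}$ is the first weakly inaccessible cardinal, that cardinal is not a submodel bound for $\chi$, because the least submodel bound would have to be weakly Mahlo. The reason appears in Lemma~\ref{lm.least}: a small submodel may have to turn a regular cardinality into a singular one.
\end{remark}

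\section{Conclusions}\label{sec.con}

The ``finite'' model property of transfinite modal logic extends to submodels of regular trees, with $\aleph_\omega$ as the exact bound. Over all regular models, a single formula of degree two requires a weakly Mahlo bound, if it has a bound at all. Relative to a supercompact cardinal, the first weakly Mahlo cardinal can serve. Two questions remain open. Must $\sigma_{\mathrm{free}}$ itself be weakly inaccessible? Can $\sigma_{\mathrm{free}}$ or $\sigma$ be strictly smaller than the least LST cardinal for the corresponding logic of Magidor and V\"a\"an\"anen?

\end{document}
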